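# A Short Proof of Decentralized Attribution of Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can be tied to its user by fine-tuning it toward a key that defines a linear verifier. The main theorem of the preprint *Decentralized Attribution of Generative Models* gives a first-order condition under which keys at non-acute angles make such models attributable. Its proof solves a constrained optimization problem through the KKT conditions and applies the solution twice. We give a proof of a few lines, using one Cauchy–Schwarz inequality and one Gaussian tail estimate. The theorem cannot be proved word for word, because the printed statement is false: a factor of two is missing, and its variance bound can fail. We give counterexamples and prove the corrected theorem in the original setting, with half the false-attribution error. Our theorem includes the printed threshold whenever the variance bound behind it is valid, and we determine exactly the keys for which that threshold can always be trusted.

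## 1 Introduction

When many users hold copies of one generative model, knowing that an image is synthetic does not reveal who made it. The preprint [1] proposes that a registry give each user a key, and that each copy be adjusted until its outputs lie on the positive side of that key. The adjustment must be large enough to trigger the user's own verifier and small enough to trigger no other.

Theorem 1 of [1] treats the first requirement. Theorem 2, its main result, treats the second and is the basis for choosing orthogonal keys. We reprove both under the same numbers. The simplification concerns Theorem 2.

**Problem formulation** The setting is that of [1]. A root model outputs $x_0=G(z;\theta_0)\in\mathbb{R}^{d}$, distributed as the data $P_{\mathcal D}$. The set $\Phi$ consists of $N\ge2$ unit keys that are *data-compliant*: $\phi^Tx_0<0$ almost surely. The model $G_\phi$ outputs $x_\phi$, and its verifier is $\operatorname{sign}(\phi^Tx)$. The *distinguishability* of $G_\phi$ and the *attributability* of $\mathcal G=\{G_\phi\}_{\phi\in\Phi}$ are

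$$D(G_\phi)=\tfrac12\Pr(\phi^Tx_\phi>0)+\tfrac12\Pr(\phi^Tx_0<0),\tag{1}$$

$$A(\mathcal G)=\frac1{2N}\sum_{\phi\in\Phi}\Big(\Pr(\phi^Tx_\phi>0)+\frac1{N-1}\sum_{\psi\in\Phi\setminus\{\phi\}}\Pr(\psi^Tx_\phi<0)\Big).\tag{2}$$

Let $J(z)$ be the Jacobian of $G(z;\theta)$ in $\theta$ at $\theta_0$. Put $\bar J=\mathbb E J$, $M=\bar J\bar J^T$ and $\Sigma=J\bar J^T-M$. The user takes the gradient step $\Delta\theta=\gamma\bar J^T\phi$, where $\gamma=\gamma(\phi)>0$. To first order, the output and its mean perturbation are

$$x_\phi=x_0+\gamma M\phi+\gamma\Sigma\phi,\qquad \Delta x(\phi)=\gamma M\phi.\tag{3}$$

Like the proofs in [1], we take Eq. (3) as exact and take the entries $\Sigma_{(i,j)}$ to be independent $\mathcal N(0,\sigma_{ij}^2)$ variables. They may depend on $x_0$. Hence $\psi^T\Sigma\phi$ is a centered normal variable with variance

$$v(\psi,\phi)=\sum_{i,j}\sigma_{ij}^2\,\psi_{(i)}^2\phi_{(j)}^2.\tag{4}$$

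The verifiers of [1] take only the values $\pm1$, so we take a score of exactly zero to have probability zero. This convention matters in only one boundary case (Appendix A).

The question of this paper is: *What is the most direct reason that a model trained for one key is rejected by the others?*

**Contributions**

1. We prove the attributability theorem, in corrected form, without solving any optimization problem (Theorem 2).
2. We show that both corrections are necessary (Proposition 1).
3. We characterize the keys for which the printed threshold is always valid (Proposition 2).

The proof of Theorem 2 uses neither proposition. They serve only to compare it with the printed statement.

**Notations** Subscripts in parentheses denote entries. We write $\bar D$ for the average of $D(G_\phi)$ over $\Phi$, and $t(\delta)=\sqrt{\log(1/\delta^2)}$ for $\delta\in(0,1]$. With $x$ ranging over the support of $P_{\mathcal D}$, let $d_{\max}(\phi)=\sup_x|\phi^Tx|$ and $d^*_{\min}=\min_{\phi\in\Phi}\inf_x|\phi^Tx|$.

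## 2 Sufficient Conditions for Distinguishability and Attributability

### 2.1 A toy case

Suppose first that $\Sigma=0$, so that every output moves by $\gamma M\phi$. Split this motion into a part along the key and a residual:

$$M\phi=m\phi+r,\qquad m=\phi^TM\phi=\|\bar J^T\phi\|^2\ge0,\qquad \|r\|^2=\phi^TM^2\phi-m^2.\tag{5}$$

The last identity holds because $r\perp\phi$.

The part $m\phi$ raises the user's own score. It cannot raise the score of a key $\psi$ with $\psi^T\phi\le0$. Only the residual can do that, and by at most $\gamma\|r\|$. The user's verifier therefore accepts if $\gamma m>d_{\max}(\phi)$, and the verifier of $\psi$ rejects if $\gamma\|r\|<d^*_{\min}$.

### 2.2 The case with noise

For general $\Sigma$, it suffices to leave room for $t(\delta)$ standard deviations in each of these two inequalities.

**Distinguishability** The first inequality becomes Theorem 1 of [1], with $\delta_d/4$ in place of $\delta_d/2$ (proof in Appendix B).

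**Theorem 1.** *Let $\sigma^2(\phi)=v(\phi,\phi)$, and suppose that $\phi^TM\phi>\sigma(\phi)t(\delta_d)$. If*

$$\|\Delta x(\phi)\|\ge\frac{d_{\max}(\phi)\sqrt{\phi^TM^2\phi}}{\phi^TM\phi-\sigma(\phi)\,t(\delta_d)},\tag{6}$$

*then $D(G_\phi)\ge1-\delta_d/4$.*

**Attributability** Call $s:\Phi\to[0,\infty)$ a *noise bound* if $v(\psi,\phi)\le s^2(\phi)$ for all distinct $\phi,\psi\in\Phi$. One noise bound is always available, namely $\hat\sigma$ defined by

$$\hat\sigma^2(\phi)=\max_i\sum_j\sigma_{ij}^2\phi_{(j)}^2.$$

Indeed, Eq. (4) is an average of these sums with weights $\psi_{(i)}^2$. The main theorem is the following (proof in Appendix C).

**Theorem 2.** *Suppose that $\psi^T\phi\le0$ for all distinct $\phi,\psi\in\Phi$. Let $s$ be $\hat\sigma$ or any other noise bound. If every key satisfies*

$$\|\Delta x(\phi)\|\le\frac{d^*_{\min}\sqrt{\phi^TM^2\phi}}{\sqrt{\phi^TM^2\phi-(\phi^TM\phi)^2}+s(\phi)\,t(\delta_a)},\tag{7}$$

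*where a zero denominator imposes no constraint, then*

$$A(\mathcal G)\ge\bar D-\delta_a/4.$$

*In particular, if $D(G_\phi)\ge1-\delta_d/2$ for all $\phi$, then $A(\mathcal G)\ge1-(\delta_d+\delta_a)/2$.*

**Remarks.** (1) *What is simpler.* The proof in [1] first solves for the allowed step size for each pair of keys, with a case split on the sign of a denominator. It then removes the dependence on the second key by maximizing a linear form over a hemisphere. That maximization, its Lemma 2, uses two Lagrange multipliers and a Hessian check. Splitting $M\phi$ at the outset makes all of these steps unnecessary.

(2) *What is printed in [1].* The printed statement concludes $A(\mathcal G)\ge1-(\delta_d+\delta_a)/2$, and its hypotheses differ from ours in two places. First, it assumes $D\ge1-\delta_d$, whereas Theorem 1 of [1] supplies $D\ge1-\delta_d/2$. This appears to be a misprint. Second, it uses Eq. (7) with $s=\bar\sigma$, where

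$$\bar\sigma^2(\phi)=\sqrt{\phi^TV^TV\phi-(\phi^TV\phi)^2},\qquad V_{(i,j)}=\sigma_{ij}^2.\tag{8}$$

We call this choice the *printed threshold*.

(3) *Nothing established in [1] is lost.* Eq. (41) of [1] asserts that $\bar\sigma$ is a noise bound. Whenever that assertion is true, Theorem 2 applies with the printed threshold. If also $\delta_d\le\delta_a/2$, it gives the printed statement verbatim, since $1-\delta_d-\delta_a/4\ge1-(\delta_d+\delta_a)/2$. The assertion can fail because the argument for it bounds $\psi^TV\phi$, while the variance in Eq. (4) involves the *squared* entries of the keys.

## 3 Tests of the Printed Statement

**Are the two corrections necessary?** Yes, even for generators whose first-order model is exact (proof in Appendix D).

**Proposition 1.** *Each of the following occurs for a generator that is affine in $\theta$, with two orthogonal, data-compliant keys in $\mathbb R^3$ that meet the printed threshold for every $\delta_a$:*

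*(a) both models have $D=1$, and $A(\mathcal G)\le11/12$;*

*(b) $\Sigma=0$, both models have $D=3/4$, and $A(\mathcal G)=3/4$.*

In (a), the printed statement with $\delta_d=\delta_a=0.01$ promises $A\ge0.99$, whether or not the factor of two is restored. In (b), where variances play no role, it promises $A\ge0.87$ with $\delta_d=1/4$ and $\delta_a=0.01$.

**For which keys can the printed threshold be kept?** The dividing line is $\hat\sigma$ (proof in Appendix E).

**Proposition 2.** *Consider the printed statement with the hypothesis $D\ge1-\delta_d/2$.*

*(a) It holds if $\bar\sigma(\phi)\ge\hat\sigma(\phi)$ for every key. It also holds if all keys have nonnegative entries.*

*(b) Let $d\ge2$, fix the Jacobian $J$, and let $\phi$ be a unit vector with $\bar\sigma(\phi)<\hat\sigma(\phi)$. Then the statement has a counterexample with this Jacobian and two keys, one of which is $\phi$.*

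Thus, if the printed threshold for a key is valid regardless of the data, the other keys and the error levels, then Eq. (7) with $s=\hat\sigma$ allows at least as large a perturbation.

## 4 Related Work

**Attribution guarantees.** The model, the form of Eqs. (6) and (7), and the plan of comparing a data margin with a Gaussian tail are due to [1]. Our proof of Theorem 1 is a condensed form of the one given there. We know of no earlier proof or correction of its Theorem 2 outside [1].

The conference paper of the same title by Kim et al. [2] uses the additive model $G_0(z)+\gamma\phi+\epsilon$ and requires all verifiers to be correct at once. Its sufficient conditions do not involve $M$, so they do not address the residual in Eq. (5). That is a different theorem, and our counterexamples do not concern it. Cho et al. [3] carried the conditions of [2] over to speech. Jiang et al. [4] bounded detection and attribution rates for bit-string watermarks.

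**Orthogonal decomposition.** Eq. (5) is elementary and not new. In quantum mechanics it is called the Aharonov–Vaidman identity [5], and Leifer [6] reviews how it shortens proofs of uncertainty relations. We combine it with the signs of $m$ and $\psi^T\phi$. The tail estimate in Appendix A is also classical.

## 5 Conclusion

Non-acute keys give attributability because motion along one key cannot raise the score of another. The data margin has to absorb only the residual and the noise. This observation proves the main theorem of [1] in a few lines, once its variance term and a factor of two are corrected.

## 6 Broader Impact

A false attribution can implicate an innocent user. Since the printed threshold can understate this risk, a registry that relies on Eq. (7) should use a valid noise bound. The guarantee is limited to the first-order Gaussian model and does not cover adversarial post-processing.

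## References

[1] Anonymous. Decentralized attribution of generative models. Preprint. All theorem, lemma and equation numbers cited from [1] refer to this version.

[2] Changhoon Kim, Yi Ren, and Yezhou Yang. Decentralized attribution of generative models. In *International Conference on Learning Representations*, 2021. arXiv:2010.13974.

[3] Yongbaek Cho, Changhoon Kim, Yezhou Yang, and Yi Ren. Attributable watermarking of speech generative models. arXiv:2202.08900, 2022.

[4] Zhengyuan Jiang et al. Watermark-based attribution of AI-generated content. arXiv:2404.04254, 2024.

[5] Yakir Aharonov and Lev Vaidman. Properties of a quantum system during the time interval between two measurements. *Physical Review A*, 41:11, 1990.

[6] Matthew S. Leifer. Uncertainty from the Aharonov–Vaidman identity. *Quantum Studies: Mathematics and Foundations*, 2023. doi:10.1007/s40509-023-00301-8.

## A The Gaussian tail

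If $Z$ is a centered normal variable with standard deviation at most $s$, and $t=t(\delta)$, then

$$\Pr(Z>st)\le\int_0^\infty\frac{e^{-(t+u)^2/2}}{\sqrt{2\pi}}\,du\le\frac{e^{-t^2/2}}2=\frac\delta2,\tag{9}$$

because $(t+u)^2\ge t^2+u^2$.

If $st>0$, the same bound holds for $\Pr(Z\ge st)$. The proofs below therefore need the convention on zero scores only when the noise term in Eq. (6) or (7) vanishes and that condition holds with equality.

## B Proof of Theorem 1

*Proof.* Write $\sigma=\sigma(\phi)$, $t=t(\delta_d)$ and $Z=\phi^T\Sigma\phi$. Since $m>0$, we have $M\phi\neq0$. Dividing Eq. (6) by $\|M\phi\|$ gives $\gamma(m-\sigma t)\ge d_{\max}(\phi)$. Hence

$$\phi^Tx_\phi\ge-d_{\max}(\phi)+\gamma m+\gamma Z\ge\gamma(Z+\sigma t).$$

Eq. (9), applied to $-Z$, gives $\Pr(\phi^Tx_\phi>0)\ge1-\delta_d/2$. By data compliance, $D(G_\phi)\ge1-\delta_d/4$. □

## C Proof of Theorem 2

*Proof.* Fix distinct keys $\phi,\psi$, and write $s=s(\phi)$, $t=t(\delta_a)$ and $Z=\psi^T\Sigma\phi$. We claim that $\Pr(\psi^Tx_\phi<0)\ge1-\delta_a/2$.

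Put $m=\phi^TM\phi=\|\bar J^T\phi\|^2$ and $r=M\phi-m\phi$, so that $\|r\|^2=\phi^TM^2\phi-m^2$. If $m=0$, then $\Delta\theta=0$ and $x_\phi=x_0$, and the claim follows from data compliance. Otherwise $M\phi\ne0$, and since $\|\Delta x(\phi)\|=\gamma\|M\phi\|$, Eq. (7) says

$$\gamma(\|r\|+st)\le d^*_{\min}.\tag{10}$$

Using $m\,\psi^T\phi\le0$, Cauchy–Schwarz, and then Eq. (10),

$$\begin{aligned}\psi^Tx_\phi&=\psi^Tx_0+\gamma\,(m\,\psi^T\phi+\psi^Tr+Z)\\&\le-d^*_{\min}+\gamma(\|r\|+Z)\\&\le\gamma(Z-st).\end{aligned}$$

As $Z$ has variance $v(\psi,\phi)\le s^2$, the claim follows from Eq. (9).

By data compliance, $\Pr(\phi^Tx_\phi>0)=2D(G_\phi)-1$. Substituting this and the claim into Eq. (2) gives $A(\mathcal G)\ge\bar D-\delta_a/4$. □

## D Proof of Proposition 1

*Proof.* For two data-compliant keys, Eq. (2) reads

$$A(\mathcal G)=\bar D-\tfrac14\Pr(\psi^Tx_\phi\ge0)-\tfrac14\Pr(\phi^Tx_\psi\ge0).\tag{11}$$

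(a) Let $z\sim\mathcal N(0,I_2)$, and let $F$ be the standard normal distribution function. Take $\phi=(1,-1,0)^T/\sqrt2$ and $\psi=(0,0,1)^T$, and put

$$M=I+\tfrac14(\phi\psi^T+\psi\phi^T),\qquad \Sigma=\psi\,(z_{(1)},z_{(2)},0),$$

$$x_0=-\big(1+F(z_{(1)})\big)\phi-\big(1+F(z_{(2)})\big)\psi.$$

The matrix $M$ is positive definite. The generator $G(z;\theta)=x_0+(M+\Sigma)M^{-1/2}\theta$ with $\theta_0=0$ has $\bar J=M^{1/2}$, so it realizes this $M$ and $\Sigma$. Both data scores are uniform on $(-2,-1)$, so the keys are compliant and $d^*_{\min}=1$.

Here $V=\psi\,(1,1,0)$ annihilates both keys, so $\bar\sigma(\phi)=\bar\sigma(\psi)=0$. Both residuals have norm $1/4$. The printed threshold is therefore $\gamma\le4$ for both keys and every $\delta_a$.

Take $\gamma=3$. With $g=(z_{(1)}-z_{(2)})/\sqrt2\sim\mathcal N(0,1)$,

$$x_\phi=x_0+3\phi+(\tfrac34+3g)\psi,\qquad x_\psi=x_0+3\psi+\tfrac34\phi.$$

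Each model's own score exceeds $1$, so both have $D=1$. However, $\psi^Tx_\phi>3g-5/4$. The standard normal density is below $2/5$, so

$$\Pr(\psi^Tx_\phi>0)\ge\Pr\big(g>\tfrac5{12}\big)\ge\tfrac12-\tfrac5{12}\cdot\tfrac25=\tfrac13.$$

Eq. (11) gives $A(\mathcal G)\le11/12$.

(b) Use the same construction with $\Sigma=0$ and $\gamma=3/2$. Each model's own score is uniform on $(-1/2,1/2)$, so both have $D=3/4$. Both cross scores are below $-1+3/8<0$, so $A(\mathcal G)=3/4$. □

## E Proof of Proposition 2

*Proof.* (a) By Theorem 2, it suffices to show that $\bar\sigma$ is a noise bound. This is immediate if $\bar\sigma\ge\hat\sigma$. If the keys are nonnegative, their entries lie in $[0,1]$, and $\mu=\phi^TV\phi\ge0$. For distinct keys, $\psi^T\phi\le0$ then gives

$$v(\psi,\phi)\le\psi^TV\phi\le\psi^T(V\phi-\mu\phi)\le\|V\phi-\mu\phi\|=\bar\sigma^2(\phi).$$

(b) Let the index $i$ attain the maximum defining $\hat\sigma(\phi)$. Take $\psi$ to be the $i$th coordinate vector, with its sign chosen so that $\psi^T\phi\le0$. If $\psi=-\phi$, move it slightly on the unit sphere. We obtain a unit vector $\psi$, linearly independent of $\phi$, with

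$$\psi^T\phi\le0,\qquad w:=\sqrt{v(\psi,\phi)}>\bar\sigma(\phi).$$

For $L\ge1$, choose a point $x_*$ with $\psi^Tx_*=-1$ and $\phi^Tx_*=-L$, and let $G(z;\theta)=x_*+J(z)(\theta-\theta_0)$. Both keys are compliant, and $d^*_{\min}=1$. With $t=t(\delta_a)$ and $r$ as in Eq. (5), set

$$\gamma(\phi)=\frac1{1+\|r\|+\bar\sigma(\phi)t}.$$

The printed threshold holds for $\phi$. It holds for $\psi$ once $\gamma(\psi)$ is small enough.

Let $c=1+\|r\|-\psi^TM\phi$, which is at least $1$ by Eq. (5). For a standard normal $g$,

$$p:=\Pr(\psi^Tx_\phi>0)=\Pr\Big(g>\frac{c+\bar\sigma(\phi)t}{w}\Big).$$

We have $\Pr(g>u)\ge e^{-(u+1)^2/2}/\sqrt{2\pi}$ for $u\ge0$. Since $\bar\sigma(\phi)/w<1$ and $\delta_a=e^{-t^2/2}$, it follows that $p/\delta_a\to\infty$ as $\delta_a\to0$. Fix $\delta_a$ with $p>2\delta_a$.

Now let $L\to\infty$ and $\gamma(\psi)\to0$. This leaves $p$ unchanged, while both distinguishabilities tend to $1/2$. They are always at least $1/2$, so the hypothesis holds with $\delta_d=1$. By Eq. (11),

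$$\limsup A(\mathcal G)\le\frac12-\frac p4<1-\frac{\delta_d+\delta_a}2.$$

The conclusion therefore fails for large $L$ and small $\gamma(\psi)$. □
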